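Claude

*Autonomous unpublished manuscript*

# GEOMETRIC ERGODICITY FOR DEFORMED TESSELLATION MODELS: A COUNTEREXAMPLE AND SHORT PROOFS FOR CORRECTED ALGORITHMS

**Abstract**

Blackwell and Møller state that their reversible jump algorithm for deformed Voronoi tessellations is geometrically ergodic when the parameters are restricted to compact intervals. We show that this is false whenever the region containing the unknown nuclei has interior points, as it does in both of their examples. We then give short proofs of three true statements. With fixed nuclei, their algorithm is uniformly ergodic. With unknown nuclei, it becomes geometrically ergodic if invalid configurations with all vertices inside the domain receive any constant positive weight; conditioning on validity then recovers the original posterior exactly. Alternatively, one added independence step makes it uniformly ergodic for the original posterior. All results assume compact parameter ranges and a likelihood bounded above and away from zero.

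*Keywords:* Voronoi tessellation; deformed template; Markov chain Monte Carlo; reversible jump; geometric ergodicity; uniform ergodicity; counterexample.

AMS Subject Classification: Primary 60D05; Secondary 60J05, 65C05.

## 1. Introduction

Random tessellations are natural priors for spatial partitions, and the resulting posteriors are usually explored by Markov chain Monte Carlo (MCMC). Blackwell and Møller [2] obtain a flexible prior by displacing the vertices of a Voronoi tessellation. Their main stability result, Proposition 4 of [2], asserts geometric ergodicity of a birth-death-move algorithm with compact parameter ranges. (We follow the text and numbering of their version of 19 August 2002.) The aim of the present work was a simpler proof of that result. **No proof is possible, because the statement is false.** We prove this, and give short proofs for two corrected algorithms.

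The proof sketched in [2] follows Geyer's argument [4] for the birth-death algorithm of [5], which combines a drift condition for large configurations with a many-step minorization for the others. It requires deaths to be accepted readily. For a deformed tessellation, however, a death creates new vertices, and their random displacements may make edges cross. Related algorithms for constrained tessellations are shown in [3, 7] to converge from almost every initial state, and [10] gives conditions for geometric ergodicity when there are finitely many models. We know of no earlier counterexample to the statement in [2].

Several of the ideas used below are borrowed. That rejection probabilities close to one rule out geometric ergodicity is due to Roberts and Tweedie [11]. Giving positive weight to forbidden states and discarding them afterwards goes back at least to Sheehan and Thomas [12]. The use of an independence step to obtain uniform ergodicity is in Tierney [13]. Building a drift function from its increments is classical for birth-death chains.

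Let $S\subset\mathbb R^2$ be compact and convex with non-empty interior, and let $x\subset S$ be a finite set of nuclei. Write $V(x)$ for the Voronoi tessellation of $S$ and $\mathcal C(\eta|x)$ for the cell of $\eta\in x$. The set $\mathcal V(x)$ of vertices consists of the points of $\operatorname{int}S$ with at least three nearest nuclei. Each $v_j\in\mathcal V(x)$ is displaced to $v_j'=v_j+z_j$. Ends of edges on $\partial S$ stay fixed, and edges are redrawn as straight segments. As in [2], $(x,z)$ is *valid* if

- **(C1)** no point of $\partial S$ has three or more nearest nuclei;
- **(C2)** the displaced vertices are distinct and lie in $\operatorname{int}S$;
- **(C3)** two displaced edges meet only in a common endpoint.

If (C1) holds, every sufficiently small $z$ is valid.

Section 2 treats fixed nuclei and proves Proposition 2 of [2] at full strength. Section 3 treats unknown nuclei, with the counterexample in Section 3.3 and the corrections in Section 3.4. Section 4 discusses the scope of the arguments.

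We write $\varphi(\cdot\,;\sigma^2)$ for the density of $\mathrm N(0,\sigma^2I)$ on $\mathbb R^2$, $b(u,r)$ for the disc with centre $u$ and radius $r$, and $|\cdot|$ for Lebesgue measure. The distance between probability measures is $\|\nu-\nu'\|=\sup_F|\nu(F)-\nu'(F)|$. A kernel $P$ with invariant distribution $\pi$ is *geometrically ergodic* if, for some $\rho<1$ and some finite function $M$,
$$\|P^k(s,\cdot)-\pi\|\le M(s)\rho^k,\qquad k\ge1. \tag{1}$$
It is *uniformly ergodic* if $M$ can be taken constant. Our positive results give (1) for every state $s$. The counterexample excludes (1) even for $\pi$-almost every $s$.

## 2. Fixed nuclei

In this section $x$ is fixed and satisfies (C1).

### 2.1. The posterior and the algorithm

Throughout the paper, $\sigma^2$ and the components of the likelihood parameter $\theta$ range over non-degenerate compact intervals in $(0,\infty)$. The likelihood $L=L(y|x,z,\theta)$ is assumed to satisfy
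$$0<\inf L\le\sup L<\infty. \tag{2}$$
Both observation models of [2] satisfy (2). In the Poisson model the intensity lies between the parameters $\alpha$ and $\alpha+\beta$. In the image model $L$ takes finitely many values, all positive.

The set $B$ of valid $z$ is bounded and has positive volume. For $z\in B$ the posterior density is proportional to
$$p(\sigma^2,\theta)\,L\prod_{\mathcal V(x)}\varphi(z_j;\sigma^2),$$
where $p$ is positive and continuous. One iteration of the algorithm updates the whole of $z$ by a Gaussian random walk Metropolis step, then $\sigma^2$ by a Gibbs step, then $\theta$ by a Gaussian random walk Metropolis step. Here and below, a block that is absent from the model is omitted.

### 2.2. Stability

The following observation is standard. It will be used again in Section 3.

**Lemma 1.** *Let $C=C_1\times\dots\times C_l$ be a product of bounded Borel sets of positive volume, and let $f$ be a density on $C$ that is bounded above and away from zero. Let $Q$ update the $l$ blocks in turn, each by a Gibbs step or a Gaussian random walk Metropolis step for $f$. Then there is $\epsilon_0>0$ such that $Q(s,\cdot)\ge\epsilon_0\nu$ for all $s\in C$, where $\nu$ is the uniform distribution on $C$.*

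*Proof.* Put $\kappa=\inf f/\sup f$. A Gibbs step for block $i$ has density at least $\kappa/|C_i|$ on $C_i$. An accepted random walk step has density at least $\kappa$ times the infimum of its Gaussian density over the bounded set $C_i-C_i$. These positive bounds do not depend on the current state, so their product bounds from below the density of a complete sweep. ∎

**Proposition 1.** *With fixed nuclei, compact parameter ranges and (2), the algorithm is uniformly ergodic.*

*Proof.* Lemma 1 applies to the whole state space, so $P=\epsilon_0\nu+(1-\epsilon_0)P'$ for a Markov kernel $P'$. Each iteration therefore contracts the distance between two distributions by the factor $1-\epsilon_0$. Hence $\|P^k(s,\cdot)-\pi\|\le(1-\epsilon_0)^k$. ∎

## 3. Unknown nuclei

Let $T\subseteq S$ be a Borel set with $|T|>0$. The nuclei outside $T$ are fixed and satisfy (C1), and $n_0$ denotes their number. The configuration $x_T=x\cap T$ is unknown, and $n$ denotes its size.

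For each $n$, almost every $x_T$ satisfies (C1). Indeed, the bisector of two nuclei meets $\partial S$ in two points, so a third nucleus can violate (C1) with them only by lying on one of two circles.

### 3.1. The posterior and a relaxation

The intensity $\lambda$ of the nuclei is also restricted to a non-degenerate compact interval in $(0,\infty)$. Write $\psi=(\lambda,\sigma^2,\theta)$ and $s=(x_T,z,\psi)$. Let $D$ be the set of valid states. Let $\Omega\supset D$ be the set of states whose displaced vertices all lie in $\operatorname{int}S$. For $\delta\ge0$ put
$$H_\delta(s)=\begin{cases}L,&s\in D,\\ \delta,&s\in\Omega\setminus D,\\ 0,&s\notin\Omega.\end{cases}$$
Let $\pi_\delta$ be the distribution with density proportional to
$$p(\psi)\,\lambda^ne^{-\lambda|T|}\,H_\delta(s)\prod_{\mathcal V(x)}\varphi(z_j;\sigma^2) \tag{3}$$
with respect to $\sum_n(n!)^{-1}\,dx_1\cdots dx_n\,dz\,d\psi$. Again $p$ is positive and continuous, which covers the priors in [2]. The density is integrable because $H_\delta$ is bounded.

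The posterior of [2] is $\pi=\pi_0$, with state space $D$. For $\delta>0$ the state space is $\Omega$, and
$$\pi_\delta(\,\cdot\mid D)=\pi. \tag{4}$$

### 3.2. MCMC implementation

There are three proposals for $x_T$.

- A *birth* adds a uniform point of $T$.
- A *death* removes a uniformly chosen $\eta\in x_T$.
- A *move* removes such an $\eta$ and adds a uniform point $\xi\in b(\eta,r)\cap T$, where $r>0$ is fixed.

A death or move that cannot be proposed leaves the state unchanged. In each proposal, surviving vertices keep their displacements, and new vertices receive independent $\mathrm N(0,\sigma^2I)$ displacements.

The Gaussian factors in (3) cancel against the proposal densities. The Hastings ratios [6] for a proposal $s\to s'$ are therefore, respectively,
$$\frac{\lambda|T|}{n+1}\,\frac{H_\delta(s')}{H_\delta(s)},\qquad
\frac{n}{\lambda|T|}\,\frac{H_\delta(s')}{H_\delta(s)},\qquad
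\frac{|b(\eta,r)\cap T|}{|b(\xi,r)\cap T|}\,\frac{H_\delta(s')}{H_\delta(s)}. \tag{5}$$

One iteration consists of a birth or death proposal (each with probability $1/2$), a move proposal, updates of $z,\sigma^2,\theta$ of the types in Section 2.1, and a Gibbs update of $\lambda$. All steps have target $\pi_\delta$. Call the resulting kernel $P_\delta$. Then $P_0$ is the algorithm of Proposition 4 in [2].

Let $\kappa>0$ be the ratio of the infimum to the supremum of $H_\delta$ over the state space, and put $c=\max\{1,\ |T|\sup\lambda/\kappa\}$. By (5),

- **(B)** a birth proposal is accepted with probability at most $c/(n+1)$;
- **(D)** a death proposal *that lies in the state space* has Hastings ratio at least $n/c$.

The proof in [2] uses (D) without the italicized condition. Formula (7) of [2] omits the validity indicator of the smaller configuration, since in a birth that configuration is the current one. The indicator must be restored when the ratio is inverted for a death, or the chain would leave $D$. So an invalid death proposal has Hastings ratio zero when $\delta=0$.

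### 3.3. Failure of geometric ergodicity

We next show that no other argument can close this gap. In a fine honeycomb, a new vertex must land in a small region, while the variance of its displacement is bounded below.

**Proposition 2.** *Assume compact parameter ranges and (2), and suppose that $T$ has non-empty interior. For every $\epsilon\in(0,1)$ there is a set $A\subset D$ with $\pi(A)>0$ such that*
$$\|P_0^k(s,\cdot)-\pi\|\ge(1-\epsilon)^k\qquad\text{for all }s\in A,\ k\ge1.$$
*In particular, $P_0$ is not geometrically ergodic.*

*Proof.* Choose a disc $b(o,2R)\subset\operatorname{int}T$ with $0<R\le r$. Consider the $n$ sites in $b(o,R)$ of a triangular lattice with small spacing $h$. Call a site *deep* if it lies in $b(o,R-10h)$. As $h\to0$, $n$ has order $h^{-2}$, and the proportion of sites that are not deep is $O(h)$.

Let $U_h$ be the open set of configurations $x_T$ obtained by shifting each site by less than a sufficiently small fraction of $h$. Every vertex of the regular honeycomb has exactly three nearest sites, so its structure persists under small shifts. We may therefore assume that all cells within three steps of a deep nucleus are almost regular hexagons, arranged as in the honeycomb. Here a step means passing to an adjacent cell.

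Put $A=\{s\in D:x_T\in U_h\}$. Almost every $x_T\in U_h$ satisfies (C1), and then all small $z$ are valid, so $\pi(A)>0$. Fix $s\in A$. Its displacements need not be small.

*Displaced hexagons bound faces.* Let $G$ be the plane graph formed by $\partial S$ and the edges of $V(x)$. It is connected, since its bounded faces are convex. Let $\zeta$ be a nucleus within two steps of a deep nucleus. The displaced boundary of its cell is a simple polygon in $\operatorname{int}S$. Denote the open region inside this polygon by $F_\zeta$.

Deleting the six vertices of this cell leaves $G$ connected, because a path through them can be diverted along the cycle surrounding the six adjacent cells. After displacement, the remaining graph misses the polygon, by (C3), and contains $\partial S$. It therefore lies outside the polygon. So do the six edges joining it to the polygon, apart from their endpoints on the polygon. Thus $F_\zeta$ is a face of the displaced graph. In particular, the sets $F_\zeta$ are disjoint subsets of $S$.

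For a deep nucleus $\eta$, consider the 19 cells within two steps of $\eta$. Let $\Gamma_\eta$ be the cycle of $G$ surrounding them, and let $K_\eta$ be the union of the closures of their faces $F_\zeta$. Each face is used by at most 19 of these unions, so
$$\sum_{\eta\text{ deep}}|K_\eta|\le19|S|. \tag{6}$$
If two of the 19 cells share an edge, their faces occupy both sides of the displaced edge. If three share a vertex, their faces occupy all three sectors at the displaced vertex, which is then interior to $K_\eta$. Hence $\partial K_\eta$ is contained in the displaced cycle $\Gamma'_\eta$.

*A death creates a vertex that must land in $K_\eta$.* Take two adjacent neighbours of $\eta$. Their common edge joins a vertex $v_0$ of $\mathcal C(\eta|x)$ to another vertex $u$. The three cells at $u$ are among the 19, so $u'\in\operatorname{int}K_\eta$.

When $\eta$ is removed, this edge extends beyond $v_0$. Points of the extension are strictly closer to $\eta$ than to any other nucleus, so the edge now ends at a new vertex $v$ in the interior of $\mathcal C(\eta|x)$. The vertex $u$ and the cycle $\Gamma_\eta$ survive with their displacements, and neither $u$ nor $v$ is on $\Gamma_\eta$.

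If the proposal is valid, the segment from $u'$ to $v'$ misses $\Gamma'_\eta$ by (C3), and hence $v'\in K_\eta$. But $v'$ is drawn from $\mathrm N(v,\sigma^2I)$. The death of $\eta$ is therefore accepted with probability at most $\varphi_*|K_\eta|$, where $\varphi_*=\sup_{\sigma^2}\varphi(0;\sigma^2)<\infty$.

*Most moves obey the same bound.* The 19 cells lie in $b(\eta,3h)$, and every point of $b(\eta,4h)$ is within $2h$ of a nucleus other than $\eta$. So if $\|\xi-\eta\|>6h$, adding $\xi$ does not alter $V(x\setminus\{\eta\})$ inside $b(\eta,4h)$, and the preceding argument applies unchanged. Since $b(\eta,r)\cap T\supseteq b(\eta,R)$, the event $\|\xi-\eta\|\le6h$ has probability at most $36h^2/R^2$.

*Conclusion.* Averaging over $\eta$ and using (6), a death or move proposal is accepted with probability at most
$$O(h)+\frac{19\varphi_*|S|}{n}+\frac{36h^2}{R^2}=O(h).$$
By (B), a birth proposal is accepted with probability $O(h^2)$. These bounds are uniform over $A$. Choose $h$ so that both are at most $\epsilon/2$.

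The updates of $z$ and $\psi$ do not change $x_T$, so they keep the chain in $A$. Thus $x_T$ is unchanged after $k$ iterations with probability at least $(1-\epsilon/2)^{2k}\ge(1-\epsilon)^k$. On the other hand, $\pi$ gives probability zero to any single non-empty value of $x_T$. This proves the inequality, and taking $\epsilon<1-\rho$ contradicts (1) on $A$. ∎

Proposition 2 applies to the badger example of [2], where $T$ is the region between two nested rectangles. It also applies to the image example, for which the same claim is made in Section 3.4.1 of [2].

### 3.4. Two corrected algorithms

The intended conclusion holds as soon as $\delta>0$, with the same proposals. We choose a drift function that contracts at every $n\ge1$. The only minorization needed is then the one-step bound of Lemma 1 at $n=0$, which replaces the many-step minorization in [2, 4].

We use the following general criterion [1, Theorem 1.1]. Suppose that there are a set $C$, a probability measure $\nu$ with $\nu(C)=1$, a measurable function $U$ with values in $[1,\infty)$, and constants $\epsilon_1>0$ and $a<1$ such that
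$$P(s,\cdot)\ge\epsilon_1\nu\ \text{ on }C,\qquad \sup_C PU<\infty,\qquad PU\le aU\ \text{ off }C. \tag{7}$$
Then $P$ has a unique invariant distribution, and (1) holds for all $s$ with $M$ a constant multiple of $U$.

**Proposition 3.** *Assume compact parameter ranges and (2), and let $\delta>0$. There are $M<\infty$ and $\rho<1$ such that, for all $s\in\Omega$ and $k\ge1$,*
$$\|P_\delta^k(s,\cdot)-\pi_\delta\|\le M\,2^{n}\rho^k,$$
*where $n$ is the number of unknown nuclei in $s$.*

*Proof.* Let $C=\{s\in\Omega:n=0\}$. This is the product of the parameter ranges and a bounded open set of displacements, and (3) is bounded above and away from zero on it. From $C$, a death is selected with probability $1/2$, and then neither it nor the move has any effect. Lemma 1 gives $P_\delta(s,\cdot)\ge\frac12\epsilon_0\nu$ on $C$.

Now let $n\ge1$. Suppose that $\eta\in x_T$ has $d_\eta$ neighbours and that its death creates $m_\eta$ vertices. Such a vertex $v$ has $\eta$ as its unique nearest nucleus in $x$, since otherwise it would already have been a vertex. If $\zeta$ is nearest to $v$ in $x\setminus\{\eta\}$, the segment from $v$ to $\zeta$ contains a point whose nearest nuclei in $x$ are exactly $\eta$ and $\zeta$. So $\zeta$ is a neighbour of $\eta$, and $v$ is a vertex of the Voronoi diagram of these neighbours.

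By Euler's formula, a planar Voronoi diagram of $N$ points has at most $2N$ vertices and $3N$ edges [9]. Hence
$$\sum_{\eta\in x_T}m_\eta\le2\sum_{\eta\in x}d_\eta\le12(n+n_0)\le12(1+n_0)\,n.$$
By compactness there is $q\in(0,1)$ such that each new vertex is displaced into $\operatorname{int}S$ with probability at least $q$. By Jensen's inequality, a death proposal lies in $\Omega$ with probability at least $n^{-1}\sum_{\eta\in x_T}q^{m_\eta}\ge q^{12(1+n_0)}$. With $\mu=q^{12(1+n_0)}/(2c)$, (B) and (D) now show that in one iteration
$$\Pr(n\to n+1)\le\frac{c}{n+1},\qquad\Pr(n\to n-1)\ge\mu\quad(n\ge1). \tag{8}$$

Define
$$w_1=1,\qquad w_{n+1}=w_n\min\Big\{2,\frac{\mu(n+1)}{2c}\Big\},\qquad U=1+w_1+\dots+w_n\le2^n.$$
The $w_n$ eventually double at each step, so there is $K<\infty$ with $U\le Kw_n$ for all $n\ge1$. For $n\ge1$, (8) gives
$$P_\delta U-U\le\frac{c}{n+1}\,w_{n+1}-\mu w_n\le-\frac{\mu}{2}\,w_n\le-\frac{\mu}{2K}\,U.$$
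On $C$ we have $P_\delta U\le2$. Thus (7) holds. ∎

No approximation of the posterior is involved. By (4), whenever $P_\delta^k(s,D)>0$, the law of the $k$th state conditioned on being valid is within $2M2^n\rho^k/\pi_\delta(D)$ of $\pi$.

One can also keep every state valid, at the price of an extra step. Fix $t\in(0,1]$, and begin each iteration of $P_0$, with probability $t$, as follows. Keeping $\psi$ fixed, propose a new $x_T$ from the Poisson process of intensity $\lambda$ on $T$, and give all vertices independent $\mathrm N(0,\sigma^2I)$ displacements. Accept with probability $1\wedge H_0(s')/H_0(s)$.

**Proposition 4.** *Assume compact parameter ranges and (2). The algorithm with this extra step has invariant distribution $\pi$ and is uniformly ergodic on $D$.*

*Proof.* Given $\psi$, the posterior has density proportional to $H_0$ with respect to the proposal, so the step preserves $\pi$. Let $B$ be the set of valid displacements for the fixed nuclei alone. From any state, the step leads to a valid state with $n=0$ with probability at least
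$$t\kappa\,\inf_\psi\ e^{-\lambda|T|}\int_B\prod_j\varphi(z_j;\sigma^2)\,dz>0.$$
From such a state, the rest of the iteration dominates $\frac12\epsilon_0\nu$ by Lemma 1, where $\nu$ is now uniform on $\{s\in D:n=0\}$. So the kernel dominates a positive multiple of $\nu$ everywhere, and we conclude as in Proposition 1. ∎

## 4. Generalizations

We end with the scope and the limits of these arguments.

**Remark 4.1.** The proof of Proposition 2 does not depend on how $z$ and $\psi$ are updated, or on the order of the steps. It applies to single-vertex updates, and even to exact Gibbs sampling of $z$. It also applies to a random updating scheme, in which each iteration performs one of the six steps, chosen with fixed positive probabilities.

**Remark 4.2.** Proposition 3 also holds for such a random scheme. The bounds (8) remain true with a smaller $\mu$. Lemma 1 gives $P_\delta^k(s,\cdot)\ge\epsilon_k\nu$ on $C$, with $\epsilon_k>0$, for every $k\ge4$: select the updates of $z,\sigma^2,\theta,\lambda$ in turn, followed by idle moves. Repeated deaths lead to $C$ from any state, so the chain is irreducible and aperiodic, and $C$ is small. For such a chain, the two drift conditions in (7) give (1) with $M$ a constant multiple of $U$ [8, Theorem 15.0.1].

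**Remark 4.3.** The drift argument uses only (8). It therefore also proves geometric ergodicity of the birth-death algorithm for a locally stable point process on a bounded region, which is the setting of [4]. There (B) and (D) hold, every death proposal lies in the state space, and $C$ is the single empty configuration.

**Remark 4.4.** The states in Proposition 2 have very many nuclei and very small posterior probability, so the counterexample does not show that the numerical results of [2] are wrong. It does not contradict Propositions 1–3 of [2] either. Harris recurrence of $P_0$, which [2] deduces from its Proposition 4, is not settled here. Our positive results are qualitative and make no claim about practical mixing times.
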